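# Exponential Dichotomy or Polynomial Error Growth: Tangent Space Observers for Analytic Systems with Two Diophantine Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangent space observers correct the state estimate of a linear time varying system only in a subspace whose dimension $k$ is the number of non-negative Lyapunov exponents. This paper studies their robustness for quasi-periodic systems which are uniformly completely controllable from a bounded unknown input. If no exponent is zero, a bounded estimation error is shown to require an exponential dichotomy. For analytic coefficients with two frequencies and almost every frequency ratio, the failure is quantified. Without a dichotomy, some bounded input forces an error of at least $t^{\gamma-o(1)}$ along a sequence of times, whatever the gain. Here $\gamma=\lambda_k/(\lambda_k-\lambda_n)$, where $\lambda_k$ is the smallest positive and $\lambda_n$ the most negative exponent. In every dimension $n\ge3$, this rate is attained for every such Lyapunov spectrum.

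**Keywords.** linear time varying system, Lyapunov exponents, unknown input, quasi-periodic coefficients, exponential dichotomy, lower bound

## 1 Introduction

Observers for large linear time varying systems become much cheaper if the output error is injected only in the non-stable directions. Frank and Zhuk [2] obtain these directions from a continuous QR decomposition. Tranninger, Zhuk, Steinberger, Fridman and Horn [1] extend this design to bounded unknown inputs and combine it with a sliding mode differentiator. To keep the error bounded, they assume that the uncorrected Lyapunov exponents are *strongly forward regular*. It is natural to ask how far this assumption can be weakened, and how large the error becomes without it.

Other results on bounded errors also rely on uniformity. An exponential dichotomy is assumed in [3], and negative upper Bohl exponents of the uncorrected directions in [4]. In data assimilation, [5] bounds the unfiltered errors under uniform convergence of the local exponents and reports large transients in simulations. For periodic coefficients, uniformity follows from Floquet theory. It can fail as soon as two incommensurate frequencies are present [6, 7].

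This work treats quasi-periodic systems which are uniformly completely controllable from the unknown input. First, a bounded error is shown to force a uniform splitting of the state space, which is an exponential dichotomy if no exponent vanishes. Strong forward regularity forces the same splitting. Thus, the bounded error result of [1] has no non-uniform extension in this class.

The main result is quantitative. Suppose that the coefficients are analytic with two frequencies, that $\lambda_k>0>\lambda_{k+1}$, and that there is no dichotomy. For almost every frequency ratio and every initial phase, a bounded input produces
$$\limsup_{t\to\infty}\frac{\log\|e(t)\|}{\log t}\ \ge\ \gamma:=\frac{\lambda_k}{\lambda_k-\lambda_n}. \tag{1.1}$$
This holds for every initial $k$-dimensional subspace and every correction in it, including nonlinear and unbounded ones. No genericity of the coefficients is needed. For $n\ge3$ and any such spectrum, a system is constructed for which the observer of [1] attains the exponent $\gamma$.

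The qualitative result uses standard ergodic arguments in the spirit of [8, 9]. Near-tangencies of stable and unstable directions, and the resulting growth of solutions, have been analyzed for special planar families [10, 11]. Here a single tangency is isolated in an arbitrary analytic system of any dimension. The argument adapts ideas of Goldstein and Schlag: subharmonic deviation estimates, the avalanche principle [12], and the counting of translated zeros [13]. The sharp example is built from a cocycle of Herman [6]. To the author's knowledge, the bound (1.1) and its sharpness are new.

Section 2 collects the required tools and Section 3 treats bounded errors. The lower bound is proved in Section 4 and its sharpness in Section 5. Section 6 gives an oscillator example, and Section 7 lists open cases.

**Notation.** Norms are Euclidean, $\mathbb T=\mathbb R/\mathbb Z$, and $P_E$ is the orthogonal projection onto $E$. The singular values of $X$ are $\sigma_1\ge\dots\ge\sigma_n$, so that $\|\wedge^jX\|=\sigma_1\cdots\sigma_j$. Positive constants $c,c'$ may change from line to line.

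## 2 Preliminaries

### 2.1 Quasi-periodic systems

Consider
$$\dot x=A(t)x+F(t)u+D(t)w,\qquad y=C(t)x,\qquad A(t)=\mathcal A(\theta+t\omega), \tag{2.1}$$
with $x\in\mathbb R^n$, known input $u$ and unknown input $w$. The map $\mathcal A:\mathbb T^d\to\mathbb R^{n\times n}$ is continuous, the entries of $\omega$ are rationally independent, and $F,D,C$ are bounded and continuous. The transition matrix for the phase $\theta$ is $\Phi_\theta(t,s)$, or simply $\Phi(t,s)$.

By Oseledets' theorem, almost all phases give forward regular systems with the same exponents $\lambda_1\ge\dots\ge\lambda_n$. Let $k$ be the number of non-negative ones, assume $1\le k<n$, and put $\Lambda_j=\lambda_1+\dots+\lambda_j$.

For a continuous cocycle over a uniquely ergodic system, the largest exponent bounds the growth uniformly [9]. Hence, uniformly in $\theta$,
$$\|\wedge^j\Phi_\theta(t,0)\|\le e^{\Lambda_jt+o(t)},\qquad \|\Phi_\theta(t,0)^{-1}\|\le e^{-\lambda_nt+o(t)}. \tag{2.2}$$
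Define the *defect*
$$\delta(\theta,t)=\Lambda_kt-\log\|\wedge^k\Phi_\theta(t,0)\|.$$
It is superadditive along orbits and at least $-o(t)$. Applying (2.2) with $j=k\pm1$ shows that $\Phi_\theta(t,0)$ satisfies
$$\sigma_k\ge e^{\lambda_kt-\delta(\theta,t)-o(t)},\qquad \sigma_{k+1}\le e^{\lambda_{k+1}t+\delta(\theta,t)+o(t)}. \tag{2.3}$$

**Definition 2.1 (Uniform splitting).** The system *splits uniformly* if there is a continuous invariant decomposition $\mathbb R^n=E^u(\theta)\oplus E^s(\theta)$ with $\dim E^u=k$ such that, uniformly in $\theta$ and in unit vectors $\xi$,
$$\|\Phi_\theta(t,0)\xi\|\ge e^{\lambda_kt-o(t)}\ \text{ on }E^u,\qquad \|\Phi_\theta(t,0)\xi\|\le e^{\lambda_{k+1}t+o(t)}\ \text{ on }E^s.$$

For $\lambda_k>0$ this is equivalent to an exponential dichotomy, since the uniform bound of [9] applies to each bundle of a dichotomy.

### 2.2 Tangent space observers

Let $Q_0\in\mathbb R^{n\times\ell}$ have orthonormal columns and solve
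$$\dot Q=\Pi AQ+QS,\qquad \Pi=I-QQ^T,\qquad Q(0)=Q_0,$$
where $S=-S^T$ and $S_{ij}=(Q^TAQ)_{ij}$ for $i>j$. Then $E(t)=\operatorname{Im}Q(t)$ equals $\Phi(t,0)E(0)$.

**Definition 2.2 (Tangent space observer).** A tangent space observer of dimension $\ell$ has the form
$$\dot{\tilde x}=A\tilde x+Fu+Qv,$$
where the locally integrable correction $v$ may depend on the data in any way.

The observer of [1] is a special case with $\ell=k$. Put $e=x-\tilde x$ and $\Psi(t,s)=\Pi(t)\Phi(t,s)$. Since $\Psi(t,s)Q(s)=0$,
$$\Pi(t)e(t)=\Psi(t,0)e(0)+\int_0^t\Psi(t,s)D(s)w(s)\,ds, \tag{2.4}$$
regardless of $v$. Transposition gives
$$\|\Psi(t,s)\|=\max_\phi\frac{\|\phi(s)\|}{\|\phi(t)\|}, \tag{2.5}$$
where $\phi$ ranges over the nonzero solutions of $\dot\phi=-A^T\phi$ with $\phi(0)\perp E(0)$.

For $C=I$, the gain of [1] is $L=pQQ^T$, and $z=Q^Te$ obeys
$$\dot z=(Q^TAQ-S-pI)z+Q^T(A+A^T)\Pi e+Q^TDw.$$
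Thus, for $p>\sup\|A\|$,
$$\|e(t)\|\le c\Big(\|e(0)\|+\sup\|w\|+\max_{s\le t}\|\Pi(s)e(s)\|\Big). \tag{2.6}$$

Lower bounds require the unknown input to act on the state.

**Assumption 2.3 (Uniform complete controllability).** There are $T_c,c>0$ such that, for all $s\ge T_c$,
$$\int_{s-T_c}^s\Phi(s,t)D(t)D(t)^T\Phi(s,t)^T\,dt\succeq cI.$$

Fix a smooth $\chi\ge0$ supported in $[-T_c-2,0]$ and equal to one on $[-T_c-1,-1]$. Let $W_s$ be the Gramian over $[s-T_c-2,s]$ with weight $\chi(t-s)$. For a unit vector $\xi$, the *pulse*
$$w_{s,\xi}(t)=\chi(t-s)D(t)^T\Phi(s,t)^TW_s^{-1}\xi \tag{2.7}$$
is bounded uniformly in $s$ and $\xi$. It contributes $\Psi(t,s)\xi$ to (2.4) for $t\ge s$.

### 2.3 Singular subspaces

If $\sigma_k(X)>\sigma_{k+1}(X)$, let $U(X)$ and $V(X)$ be spanned by the first $k$ left and right singular vectors. For $k$-dimensional subspaces, set
$$\operatorname{dist}(E,E')=\|P_E-P_{E'}\|,\qquad \cos(E,E')=\sigma_k(P_EP_{E'})=\min_{\phi\in E',\,\|\phi\|=1}\|P_E\phi\|.$$
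The second quantity is symmetric and 1-Lipschitz in each argument. For invertible $X,Y$ with such a gap,
$$\operatorname{dist}(XE,U(X))\le\frac{\sigma_{k+1}(X)}{\sigma_k(X)\cos(E,V(X))}, \tag{2.8}$$
$$\cos(U(X),V(Y))^k\le\frac{\|\wedge^k(YX)\|}{\|\wedge^kY\|\,\|\wedge^kX\|}. \tag{2.9}$$
For (2.8), decompose a vector of $E$ along $V(X)$ and $V(X)^\perp$. For (2.9), note that the leading singular vectors of $\wedge^kX$ are the unit $k$-vectors of $U(X)$ and $V(X)$, and likewise for $Y$. The right side therefore bounds the product of the $k$ principal cosines between $U(X)$ and $V(Y)$.

The ratio of the second to the first singular value of $\wedge^kX$ is $\sigma_{k+1}/\sigma_k$. If it is at most $1/2$, perturbation of a simple singular value gives, for small $\varepsilon$,
$$\|\wedge^kX'-\wedge^kX\|\le\varepsilon\|\wedge^kX\|\ \Longrightarrow\ \operatorname{dist}(U(X'),U(X))+\operatorname{dist}(V(X'),V(X))\le c\varepsilon. \tag{2.10}$$

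## 3 Bounded Input Bounded State Stability

In this section $\mathcal A$ is merely continuous and $d$ is arbitrary.

**Lemma 3.1.** *If $\delta(\theta,t)/t\to0$ uniformly in $\theta$, the system splits uniformly.*

*Proof.* By (2.3), $\sigma_{k+1}/\sigma_k$ decays exponentially and uniformly. For a continuous invertible cocycle over a compact base, this is equivalent to a dominated splitting of index $k$ [14, Theorem A]. Up to bounded factors, the least expansion on the dominating bundle is $\sigma_k$ and the norm on the other bundle is $\sigma_{k+1}$. The rates follow from (2.3). ∎

**Theorem 3.2 (Necessity of a uniform splitting).** *The system splits uniformly if one of the following holds for a single phase.*

1. *Assumption 2.3 holds, and some tangent space observer of dimension $k$ with $e(0)=0$ has a bounded error for every bounded input.*
2. *In a full continuous QR decomposition with triangular coefficient matrix $B$, there is $\varepsilon>0$ with $\int_0^\infty\max(B_{ii}+\varepsilon,0)\,dt<\infty$ for all $i>k$.*

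*Conversely, if the system splits uniformly and $E(0)$ is complementary to $E^s(\theta)$, then $\Pi e$ is bounded for every bounded input.*

The second condition is what strong forward regularity in [1] requires of the negative exponents, beyond forward regularity.

*Proof.* Complete $Q$ to a full QR frame $[Q\ Q_\perp]$. Then $\eta=Q_\perp^Te$ satisfies
$$\dot\eta=B_2\eta+Q_\perp^TDw,$$
where $B_2$ is bounded and upper triangular, and its transition matrix has norm $\|\Psi(t,s)\|$.

In the first case this system inherits Assumption 2.3. For bounded, uniformly completely controllable systems, bounded input bounded state stability implies uniform exponential stability [15]. In the second case all diagonal equations are uniformly exponentially stable, and so is the triangular system. In both cases,
$$\|\Psi(t,s)\|\le ce^{-c't+c's},\qquad t\ge s\ge0. \tag{3.1}$$

Let $\Omega$ be the limit set of $(\theta+t\omega,E(t))$ in the product of $\mathbb T^d$ and the Grassmannian. It is compact and invariant, projects onto $\mathbb T^d$, and all its orbits satisfy (3.1).

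Every ergodic measure on $\Omega$ projects to Lebesgue measure. Its exponents on $E$ and on $\mathbb R^n/E$ therefore together form $\lambda_1,\dots,\lambda_n$. Those on the quotient are negative by (3.1), so those on $E$ are $\lambda_1,\dots,\lambda_k$. Hence the continuous function $\operatorname{tr}(P_E\mathcal A(\theta))$ has mean $\Lambda_k$ for every invariant measure, and its time averages converge uniformly on $\Omega$.

Its time integral is the logarithm of the volume expansion on $E$, which is at most $\log\|\wedge^k\Phi_\theta(t,0)\|$. Thus $\delta(\theta,t)\le o(t)$ uniformly, and Lemma 3.1 applies.

For the converse, $E(t)$ approaches $E^u$. The projection onto $E^s$ along $E(t)$ is therefore bounded. This gives (3.1), and (2.4) completes the proof. ∎

In the converse situation, the whole error is bounded for $C=I$ by (2.6). For a uniformly completely observable pair $(A,C)$, the reduced Riccati gain of [4, Theorem 4.3] serves the same purpose.

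## 4 Growth of the Estimation Error

From now on, $d=2$, $\mathcal A$ is real analytic, and $\lambda_k>0$. Time is scaled so that $\omega=(1,\alpha)$, which leaves $\gamma$ unchanged. The *type* $\tau$ of $\alpha$ is the infimum of all $\tau'$ for which there is $c>0$ with
$$\operatorname{dist}(q\alpha,\mathbb Z)\ge cq^{-\tau'}\qquad\text{for all integers }q\ge1. \tag{4.1}$$
It is assumed to be finite. Almost all real numbers, and all irrational algebraic numbers, have type one.

Every orbit meets the circle $\theta_1=0$ once per unit time. It therefore suffices to study
$$G(\vartheta)=\Phi_{(0,\vartheta)}(1,0),\qquad G_N(\vartheta)=G(\vartheta+(N-1)\alpha)\cdots G(\vartheta).$$
The defect of the *block* $G_N(\vartheta)$ is written $\delta(\vartheta,N)$. Telescoping the product and using (2.2) gives
$$\|\wedge^kG_N(\vartheta)-\wedge^kG_N(\vartheta')\|\le e^{\Lambda_kN+o(N)}|\vartheta-\vartheta'|. \tag{4.2}$$

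### 4.1 Depth and width of defects

The first lemma is a form of the deviation estimates of [12]. A proof is included because its constant is needed in Section 5.

**Lemma 4.1 (Deep defects are narrow).** *Let $\alpha$ have finite type and let $P(z)$ be a holomorphic invertible matrix function near $|z|=1$. Let $P_N$ be its products along $z\mapsto e^{2\pi i\alpha}z$, with largest exponent $\lambda$ on the unit circle. There is a constant $M$ with the following property. If $a,\rho>0$ and, for a sequence of integers $T\to\infty$,*
$$\log\|P_T(e^{2\pi i\vartheta})\|\le(\lambda-a)T+o(T)$$
*on an arc $J_T\subset\mathbb T$ of length $e^{-\rho T}$, then $a\le M\rho$. If $P$ is a polynomial of degree one, $M=1$ is admissible.*

*Proof.* The functions $f_N=N^{-1}\log\|P_N\|$ are subharmonic and uniformly bounded on an annulus. On a smaller annulus they have the Riesz representation
$$f_N(z)=\int\log|z-\zeta|\,d\mu_N(\zeta)+h_N(z),$$
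where the positive measures $\mu_N$ have mass at most some $M$, and the harmonic functions $h_N$ are equicontinuous on the unit circle; see [13]. For a polynomial of degree one, $f_N$ is subharmonic on $\mathbb C$ and at most $\log|z|+O(1)$ at infinity. Its total Riesz mass is then at most one.

Fix an integer $K\ge1$ and put $N=(K+1)T$. By (4.1), the arcs $J_T-j\alpha$, $0\le j<KT$, are disjoint for large $T$. Let $\nu$ be the uniform probability measure on their union. It converges weakly to Lebesgue measure $m$ as $T\to\infty$.

On the support of $\nu$, the product $P_N$ contains one of the small factors of length $T$. The uniform bound [9] for the two remaining factors gives $f_N\le\lambda-a/(K+1)+o(1)$ there. Subadditivity gives $\int f_N\,dm\ge\lambda$. Hence
$$\int f_N\,d(\nu-m)\le-\frac a{K+1}+o(1). \tag{4.3}$$

For the opposite estimate, fix $\tau'$ as in (4.1) and a small $r_0>0$. A disc $B_r(\zeta)$ with $r\le r_0$ meets the circle in an arc of $m$-measure at most $r$. If $r\ge e^{-\rho T}$, the indices of the arcs $J_T-j\alpha$ meeting this disc are at least $cr^{-1/\tau'}$ apart. Therefore
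$$\nu(B_r(\zeta))\le\begin{cases}(KT)^{-1}+cr^{1/\tau'},&r\ge e^{-\rho T},\\ (KT)^{-1}re^{\rho T},&r<e^{-\rho T},\end{cases}$$
and
$$\int\log^+\frac{r_0}{|z-\zeta|}\,d\nu(z)=\int_0^{r_0}\nu(B_r(\zeta))\frac{dr}r\le\frac\rho K+cr_0^{1/\tau'}+o(1).$$
Now write $\log r=\log\max(r,r_0)-\log^+(r_0/r)$. The functions $\log\max(|z-\zeta|,r_0)$ and $h_N$ are equicontinuous, so their integrals against $\nu-m$ tend to zero uniformly. It follows that
$$\int f_N\,d(\nu-m)\ge-M\Big(\frac\rho K+cr_0^{1/\tau'}\Big)-o(1).$$
Compare this with (4.3), and let $T\to\infty$, $r_0\to0$ and $K\to\infty$ in this order. ∎

### 4.2 Isolation of a single defect

Without a dichotomy, long blocks with a large defect exist. The defect could, however, be spread over many short episodes, none of which amplifies the error much. The next lemma shows that it can be concentrated at one junction.

**Lemma 4.2.** *If there is no exponential dichotomy, then there are $b>0$, a sequence of integers $N\to\infty$ and phases $\vartheta_N$ such that*
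$$\delta(\vartheta_N,N)=o(N),\qquad \delta(\vartheta_N+N\alpha,N)=o(N),\qquad \delta(\vartheta_N,2N)\ge bN.$$

*Proof.* By Lemma 3.1, there are integers $T\to\infty$ and phases $\varphi_T$ with $\delta(\varphi_T,T)\ge cT$. Adding one factor at either end of a block changes its defect by a bounded amount. By the Arzelà–Ascoli theorem, along a subsequence the limit
$$\Delta(s,t)=\lim\frac1T\,\delta\big(\varphi_T+\lfloor sT\rfloor\alpha,\ \lfloor tT\rfloor-\lfloor sT\rfloor\big),\qquad 0\le s\le t\le1,$$
exists and is continuous. It is non-negative and superadditive, hence monotone under inclusion of intervals. Moreover, $\Delta(0,1)>0$.

Suppose that $\Delta$ is positive on $j$ non-overlapping intervals, and choose $\rho>0$ below all these $j$ values. By (4.2), each corresponding block keeps a defect of at least $\rho T-o(T)$ when $\varphi_T$ is moved by at most $e^{-\rho T}$. The whole block then has defect at least $j\rho T-o(T)$. Lemma 4.1, applied to $\wedge^kG$, yields $j\le M$.

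Consequently, for each $t<1$ there is $t'>t$ with $\Delta(t,t')=0$. Otherwise continuity would give points $1=t_1>t_2>\dots>t$ with $\Delta(t_{i+1},t_i)>0$ for all $i$.

It follows that $t_0=\max\{t:\Delta(0,t)=0\}$ lies in $(0,1)$ and that, for a small $h>0$,
$$\Delta(t_0-h,t_0)=\Delta(t_0,t_0+h)=0.$$
It remains to show $\Delta(t_0-h,t_0+h)>0$. The lemma then follows with $N=\lfloor hT\rfloor$.

Assume the contrary. Let $X,Y,Z$ be the $k$-th exterior powers of the blocks belonging to $[0,t_0-h]$, $[t_0-h,t_0]$ and $[t_0,t_0+h]$, each divided by $e^{\Lambda_k\cdot\text{length}}$. The norms of $X,Y,Z,YX,ZY$ are all $e^{o(T)}$. By (2.3), $Y$ is exponentially close to a matrix $Y_0$ of rank one, and for such a matrix
$$\|ZY_0X\|=\frac{\|ZY_0\|\,\|Y_0X\|}{\|Y_0\|}=e^{o(T)}.$$
Thus $\Delta(0,t_0+h)=0$, which contradicts the choice of $t_0$. ∎

### 4.3 Lower bound for the error

**Proposition 4.3 (Short bursts).** *If there is no exponential dichotomy, then for every phase and every $k$-dimensional $E(0)$ there are times $s_i\to\infty$ and $t_i\ge s_i$ with*
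$$t_i-s_i=O(\log s_i),\qquad \|\Psi(t_i,s_i)\|\ge t_i^{\gamma/\tau-o(1)}.$$

*Proof.* Take $b,N,\vartheta_N$ from Lemma 4.2 and put
$$\rho=\min\{b/k,\ (\lambda_k-\lambda_{k+1})/2\}.$$
For $|\vartheta-\vartheta_N|\le e^{-\rho N}$, let $X=G_N(\vartheta)$ and $Y=G_N(\vartheta+N\alpha)$. All estimates below are uniform on this arc. By (4.2), both blocks have defect $o(N)$. Applying (2.9) at $\vartheta_N$, and then (4.2) and (2.10), gives
$$\cos(U(X),V(Y))\le e^{-\rho N+o(N)}. \tag{4.4}$$

*Step 1: every subspace is badly aligned with one of the blocks.* Let $E$ have dimension $k$. If $\cos(E,V(X))>e^{-\rho N}$, then (2.3), (2.8) and the choice of $\rho$ give $\operatorname{dist}(XE,U(X))\le e^{-\rho N+o(N)}$. In view of (4.4), at least one of the pairs $(W,E')=(X,E)$ and $(W,E')=(Y,XE)$ satisfies
$$\cos(E',V(W))\le e^{-\rho N+o(N)}. \tag{4.5}$$

*Step 2: bad alignment causes growth.* Put $N'=\lfloor\rho N/(\lambda_k-\lambda_n)\rfloor\le N/2$ and write $W=W_2W_1$, where $W_1$ consists of the first $N'$ steps.

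The matrix $W^T$ maps $U(W)$ onto $V(W)$ and expands its volume by $\|\wedge^kW\|$. Hence $W_1^T$ maps $W_2^TU(W)$ onto $V(W)$ with volume expansion at least
$$\|\wedge^kW\|/\|\wedge^kW_2\|\ge e^{\Lambda_kN'-o(N)}.$$
Dividing by $\|\wedge^{k-1}W_1\|$ bounds the smallest singular value of this restriction from below. Therefore
$$\|W_1^{-T}\phi_0\|\le e^{-\lambda_kN'+o(N)}\qquad\text{for all unit vectors }\phi_0\in V(W).$$
Choose $\phi_0$ with $\|P_{E'}\phi_0\|=\cos(E',V(W))$ and put $\phi=\phi_0-P_{E'}\phi_0$. Then $\phi\perp E'$ and $\|\phi\|\to1$. By (2.2) and (4.5),
$$\|W_1^{-T}\phi\|\le e^{-\lambda_kN'+o(N)}+e^{-\rho N-\lambda_nN'+o(N)}=e^{-\gamma\rho N+o(N)}.$$
By (2.5), the norm of $\Psi$ over these $N'$ steps is at least $e^{\gamma\rho N-o(N)}$.

*Step 3: every orbit reaches the arc early enough.* Let $q$ be the first continued fraction denominator of $\alpha$ with $q\ge2e^{\rho N}$. Its predecessor $q'$ satisfies $\operatorname{dist}(q'\alpha,\mathbb Z)<1/q$, so (4.1) gives $q\le e^{\tau\rho N+o(N)}$. Any $q$ consecutive points of an orbit are $2/q$-dense. Hence the given orbit visits the arc at a step between $q$ and $2q$.

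Apply Steps 1 and 2 to the subspace $E(t)$ at this visit. The resulting times satisfy $e^{\rho N}\le s\le t\le e^{\tau\rho N+o(N)}$ and $t-s\le N$, as required. ∎

**Theorem 4.4 (Polynomial growth of the error).** *Let $\mathcal A$ be real analytic on $\mathbb T^2$, let the frequency ratio have finite type $\tau$, and let $\lambda_k>0>\lambda_{k+1}$. Suppose that there is no exponential dichotomy. Fix any phase for which Assumption 2.3 holds, any $Q_0\in\mathbb R^{n\times k}$, any $e(0)$ and any $\bar w>0$. Then there is a continuous input with $\|w(t)\|\le\bar w$ for which every tangent space observer with these initial data satisfies*
$$\limsup_{t\to\infty}\frac{\log\|e(t)\|}{\log t}\ \ge\ \frac1\tau\cdot\frac{\lambda_k}{\lambda_k-\lambda_n}.$$

*Proof.* Thin out the sequence of Proposition 4.3 so that $s_{i+1}>t_i+T_c+2$ and $s_1>T_c+2$. Choose unit vectors $\xi_i$ at which $\Psi(t_i,s_i)$ attains its norm, and let
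$$w=c\sum_i\pm w_{s_i,\xi_i}.$$
The pulses have disjoint supports, so $\|w\|\le\bar w$ for small $c$. By (2.4), $\Pi e(t_i)=z_i\pm c\Psi(t_i,s_i)\xi_i$, where $z_i$ depends only on $e(0)$ and the earlier pulses. One of the two signs gives $\|\Pi e(t_i)\|\ge c\|\Psi(t_i,s_i)\|$. Choose the signs successively in this way. The choice does not depend on $v$. ∎

The sliding mode corrector in [1] is tuned with a bound on a derivative of the output error $e_y=Ce$. Because the bursts are short, no such bound is available.

**Corollary 4.5.** *In Theorem 4.4, suppose also that $D$ has bounded derivatives of all orders, $(A,C)$ is uniformly completely observable, $e(0)=0$, and $Qv=L(t)e_y$ with bounded $L$. Then there is a sequence of smooth inputs, uniformly bounded in every $C^j$ norm, whose output errors have no common bound on a derivative of any fixed order.*

*Proof.* Use the single pulses $w_{s_i,\xi_i}$. The error vanishes before the pulse. A common bound on $e_y^{(j)}$ would thus give $\|e_y\|=O((\log t_i)^j)$ on an observability window starting at $t_i$. On this window $\dot e=Ae-Le_y$, so uniform complete observability gives $\|e(t_i)\|=O((\log t_i)^j)$. This contradicts $\|e(t_i)\|\ge\|\Psi(t_i,s_i)\|$. ∎

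## 5 Sharpness of the Exponent

### 5.1 A planar cocycle

Let $\lambda>0$, choose $\sigma>1$ with $\sigma+\sigma^{-1}=2e^\lambda$, and let $R_\varphi$ be the rotation by $\varphi$. Consider Herman's cocycle
$$H(\vartheta)=\operatorname{diag}(\sigma,\sigma^{-1})R_{\pi\vartheta},\qquad H_N(\vartheta)=H(\vartheta+(N-1)\beta)\cdots H(\vartheta).$$
It is periodic up to sign. For irrational $\beta$ its exponents are exactly $\pm\lambda$ [6, 16]. Let $U_\infty(\vartheta)$ be its unstable Oseledets line and let $g_N(\vartheta)$ be the expansion of $H_N(\vartheta)$ on this line.

**Lemma 5.1.** *Let $\beta$ have finite type. For almost every $\vartheta$ and every $\varepsilon>0$, there is $c$ such that*
$$g_N(\vartheta+s\beta)^{-1}\le c(1+s)^{1+\varepsilon}e^{(-\lambda+\varepsilon)N}\qquad\text{for all integers }s,N\ge0.$$

*Proof.* The matrix $e^{i\pi\vartheta}H(\vartheta)$ is a polynomial of degree one in $z=e^{2\pi i\vartheta}$, so Lemma 4.1 holds with $M=1$. The function $\|H_N\|^2+\|H_N\|^{-2}$ is the squared Frobenius norm, which is a trigonometric polynomial of degree at most $N$. Every sublevel set of $\|H_N\|$ thus has at most $2N$ components. For fixed $0<\rho<a$ and large $N$, it follows that
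$$m\{\|H_N\|\le e^{(\lambda-a)N}\}\le2Ne^{-\rho N}.$$
Since $\|H_N\|\ge1$, only $a\le\lambda$ is relevant. A sufficiently fine finite grid of values of $a$ gives
$$m\{\|H_N\|\le e^{\lambda N}/R\}\le c\,e^{\varepsilon N}/R\qquad(N\ge0,\ R\ge1). \tag{5.1}$$

Let $\varepsilon\le\lambda/5$ and define
$$K(\vartheta)=\sup_{j,N\ge0}\frac{e^{(\lambda-2\varepsilon)(j+N)}}{\|H_{j+N}(\vartheta-j\beta)\|}\ \ge1.$$
Summing (5.1) gives $m\{K>R\}\le c/R$. By the Borel–Cantelli lemma, for almost every $\vartheta$,
$$K(\vartheta+s\beta)\le c(1+s)^{1+\varepsilon}. \tag{5.2}$$

It remains to bound $g_N$ in terms of $K$. Put $X_j=H_j(\vartheta-j\beta)$. Its leading left singular line converges to $U_\infty(\vartheta)$. Two consecutive lines have distance at most
$$\sigma^2\|X_j\|^{-2}\le cK^2e^{-2(\lambda-2\varepsilon)j}.$$
Summing this bound and using $\|X_j\|\le ce^{(\lambda+\varepsilon)j}$ gives $\|P_{U_\infty^\perp}X_j\|\le cK^2$. Consequently,
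$$K^{-1}e^{(\lambda-2\varepsilon)(j+N)}\le\|H_NX_j\|\le c\,e^{(\lambda+\varepsilon)j}g_N+cK^2e^{(\lambda+\varepsilon)N}.$$
Choose $j=\lceil6(\log K+\varepsilon N)/\lambda+c'\rceil$ with a large constant $c'$. The last term is then at most half of the left side, and
$$g_N^{-1}\le cK^{1+18\varepsilon/\lambda}\,e^{(-\lambda+2\varepsilon+18\varepsilon^2/\lambda)N},$$
with $c$ independent of $\vartheta$. Combine this with (5.2) for a sequence $\varepsilon\to0$. ∎

### 5.2 Arbitrary Lyapunov spectra

**Theorem 5.2 (Sharpness).** *Let $n\ge3$, let $\alpha$ have type one, and let*
$$\lambda_1\ge\dots\ge\lambda_k>0>\lambda_{k+1}\ge\dots\ge\lambda_n.$$
*There is a real analytic system (2.1) with frequencies $(1,\alpha)$, these exponents, $C=D=I$ and no exponential dichotomy, such that the following holds for almost every phase and almost every $Q_0$.*

1. *The observer of [1] with dimension $k$ and $p>\sup\|A\|$ satisfies $\|e(t)\|=O(t^{\gamma+\varepsilon})$ for every bounded input and every $\varepsilon>0$.*
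2. *If $\lambda_{n-1}>\lambda_n$, then for every dimension $k\le\ell<n$ some bounded input forces (1.1) for all tangent space observers of that dimension.*

*Proof.* Use Section 5.1 with $\lambda=(\lambda_k-\lambda_n)/2$ and $\beta=4\alpha$, and put
$$G(\vartheta)=\operatorname{diag}\Big(e^{(\lambda_k+\lambda_n)/2}H(4\vartheta),\ (e^{\lambda_j})_{j\ne k,n}\Big).$$
Over the rotation by $\alpha$, this cocycle has the prescribed exponents. The stable bundle of a dichotomy would meet the planar block in a continuous invariant line field. No such field exists, since applying $H(4\vartheta)$ changes its degree in $\mathbb{RP}^1$ by four.

*Realization in continuous time.* A direct construction is given; see [17] for related embedding results. The loop $G$ makes two full turns in one plane. It is therefore contractible in $GL_n^+(\mathbb R)$, whose fundamental group is $\mathbb Z/2$ for $n\ge3$.

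Choose a homotopy $Z_0(t,\vartheta)$, $0\le t\le1$, from $I$ to $G$. After taking de la Vallée Poussin means of high order, it is a trigonometric polynomial in $\vartheta$ with the same end points. Extend it to all real $t$ by
$$Z_0(t+1,\vartheta)=Z_0(t,\vartheta+\alpha)G(\vartheta). \tag{5.3}$$
On a complex strip, $Z_0$ is holomorphic in $\vartheta$ and grows at most exponentially in $|t|$. Its convolution $Z$ in $t$ with a Gaussian is thus jointly analytic and still satisfies (5.3). For a small variance, $Z$ is close to $Z_0$ on $[0,1]\times\mathbb T$ and hence invertible everywhere. By (5.3),
$$\mathcal A(t,\vartheta+t\alpha)=\partial_tZ(t,\vartheta)\,Z(t,\vartheta)^{-1}$$
defines an analytic function on $\mathbb T^2$. The transition matrix over $N$ steps is
$$Z(0,\vartheta+N\alpha)G_N(\vartheta)Z(0,\vartheta)^{-1}.$$
Up to bounded factors, all norms may therefore be computed from $G$.

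*First assertion.* Let $E^*$ be spanned by the unstable line of the planar block and the $k-1$ unstable coordinate axes. Since $\det H=1$, the planar block acts on its quotient by $e^{(\lambda_k+\lambda_n)N/2}/g_N$. By the uniform growth bound and Lemma 5.1, between steps $s$ and $s+N$ this factor is at most
$$c\min\big\{e^{(\lambda_k+\varepsilon)N},\ (1+s)^{1+\varepsilon}e^{(\lambda_n+\varepsilon)N}\big\}.$$
Bound the minimum by a geometric mean which gives the second term a weight slightly above $\gamma$. The other quotient coordinates contract uniformly. For every $\gamma'>\gamma$, a small enough $\varepsilon$ then gives
$$\|\Psi^*(t,s)\|\le c(1+s)^{\gamma'}e^{-c'(t-s)}. \tag{5.4}$$

Let $S_0$ be the space of initial values of decaying solutions. Almost every $E(0)$ is complementary to $S_0$, and then $E(0)^\perp$ is the graph of a linear map from $E^*(0)^\perp$ to $S_0^\perp$. Adjoint solutions starting in $S_0^\perp$ decay by forward regularity. Those starting in $E^*(0)^\perp$ grow exponentially, uniformly over unit initial values, by (5.4). Hence (2.5) shows that (5.4) also holds for $E$. The assertion follows from (2.4) and (2.6).

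*Second assertion.* Almost every $\ell$-dimensional $E(0)$ does not contain the stable line of the planar block. Choose an adjoint solution $\phi$ orthogonal to $E(0)$ but not to this line. Its planar component $\phi'$ has norm at least $e^{-\lambda_nt-o(t)}$, while its other components are $O(e^{-\lambda_{n-1}t})$. Thus $\|\phi(t)\|/\|\phi'(t)\|\to1$.

Apply Proposition 4.3 to the span of the $k-1$ unstable axes and the line in the planar block orthogonal to $\phi'$. Only the planar part of its quotient can grow, so
$$\|\phi'(s_i)\|/\|\phi'(t_i)\|\ge t_i^{\gamma-o(1)}.$$
The same holds for $\phi$. By (2.5), the family $E(t)$ has the same bursts, and the proof of Theorem 4.4 applies. ∎

## 6 Example

Consider the oscillator with measured position
$$\ddot\xi+a(t)\xi=w,\qquad y=\xi,\qquad a(t)=a_0+\kappa^2\big(\cos2\pi t+\cos2\pi(\alpha t+\vartheta)\big),$$
where $\alpha$ is the golden mean. For large $\kappa$, there are values of $a_0$ for which the homogeneous equation has, at some phase, a nonzero solution decaying exponentially in both time directions [7]. Fix such a value.

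This solution excludes a dichotomy. Together with (2.2) and the vanishing trace, it also gives $\lambda_1=-\lambda_2>0$. The system satisfies Assumption 2.3, is strongly observable, and is forward regular for almost every $\vartheta$. Moreover, $CQ$ vanishes only at isolated instants, so the rank requirement of [1, Theorem 4.4] is met.

Nevertheless, by Theorem 4.4 above, every one-dimensional tangent space observer has an error of at least $t^{1/2-o(1)}$ along a sequence of times for some bounded force $w$. In contrast, the unrestricted gain $L=(2,\ 1-a(t))^T$ gives the constant Hurwitz matrix
$$A-LC=\begin{bmatrix}-2&1\\-1&0\end{bmatrix}.$$
The growth is thus caused entirely by confining the correction to the tangent subspace.

## 7 Conclusion and Outlook

For quasi-periodic systems satisfying Assumption 2.3, correcting only the non-stable subspace gives a bounded error only in the presence of a uniform splitting. For analytic coefficients with two frequencies of type one and no zero exponent, the absence of such a splitting forces a worst-case growth exponent of at least $\lambda_k/(\lambda_k-\lambda_n)$. For $n\ge3$, no larger bound in terms of the Lyapunov exponents is possible.

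Sharpness is not proved here for $n=2$ or for types $\tau>1$. Rates for three or more frequencies, for Liouville ratios and for non-analytic coefficients also remain open.

## References

[1] M. Tranninger, S. Zhuk, M. Steinberger, L. Fridman, M. Horn, *Non-uniform stability, detectability, and, sliding mode observer design for time varying systems with unknown inputs*, arXiv:1809.06460, 2018.

[2] J. Frank, S. Zhuk, *A detectability criterion and data assimilation for nonlinear differential equations*, Nonlinearity 31 (2018).

[3] M. Tranninger, R. Seeber, M. Steinberger, M. Horn, *Uniform detectability of linear time varying systems with exponential dichotomy*, IEEE Control Syst. Lett. 4 (2020).

[4] M. Tranninger, R. Seeber, M. Steinberger, M. Horn, C. Pötzsche, *Detectability conditions and state estimation for linear time-varying and nonlinear systems*, SIAM J. Control Optim. 60 (2022).

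[5] C. Grudzien, A. Carrassi, M. Bocquet, *Asymptotic forecast uncertainty and the unstable subspace in the presence of additive model error*, SIAM/ASA J. Uncertain. Quantif. 6 (2018).

[6] M. Herman, *Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2*, Comment. Math. Helv. 58 (1983).

[7] J. Fröhlich, T. Spencer, P. Wittwer, *Localization for a class of one dimensional quasi-periodic Schrödinger operators*, Comm. Math. Phys. 132 (1990).

[8] R. Johnson, K. Palmer, G. Sell, *Ergodic properties of linear dynamical systems*, SIAM J. Math. Anal. 18 (1987).

[9] A. Furman, *On the multiplicative ergodic theorem for uniquely ergodic systems*, Ann. Inst. H. Poincaré Probab. Statist. 33 (1997).

[10] L.-S. Young, *Lyapunov exponents for some quasi-periodic cocycles*, Ergodic Theory Dynam. Systems 17 (1997).

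[11] S. Jitomirskaya, W. Liu, *Universal hierarchical structure of quasiperiodic eigenfunctions*, Ann. of Math. 187 (2018).

[12] M. Goldstein, W. Schlag, *Hölder continuity of the integrated density of states for quasi-periodic Schrödinger equations and averages of shifts of subharmonic functions*, Ann. of Math. 154 (2001).

[13] M. Goldstein, W. Schlag, *Fine properties of the integrated density of states and a quantitative separation property of the Dirichlet eigenvalues*, Geom. Funct. Anal. 18 (2008).

[14] J. Bochi, N. Gourmelon, *Some characterizations of domination*, Math. Z. 263 (2009).

[15] L. Silverman, B. Anderson, *Controllability, observability and stability of linear systems*, SIAM J. Control 6 (1968).

[16] A. Avila, J. Bochi, *A formula with some applications to the theory of Lyapunov exponents*, Israel J. Math. 131 (2002).

[17] J. You, Q. Zhou, *Embedding of analytic quasi-periodic cocycles into analytic quasi-periodic linear systems and its applications*, Comm. Math. Phys. 323 (2013).
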